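# Recombined importance sampling: polynomial-time rare-event simulation for highly redundant Markovian systems with tree-like dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical guarantees for simulating highly reliable Markovian systems concern a fixed system whose failure rates tend to zero. We give a method whose cost also stays polynomial when the number $n$ of components and the redundancy grow.

The components lie on a dependency graph of bounded degree. Neighbours may fail together and may change each other's failure rates by a bounded factor, and repair rates may depend on the neighbours between fixed positive bounds. We simulate small blocks of components separately and average the likelihood ratio over all recombinations of the samples. Over a fixed horizon, $O(n)$ samples per block give bounded relative error, uniformly in the failure rates and the failure set. If the failure rates are below a threshold independent of $n$, a horizon $O(\log n)$ reproduces every steady-state probability to small relative error.

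When the dependency graph also has bounded treewidth, this gives a fully polynomial randomised approximation scheme for the unavailability of $k$-out-of-$n$ systems, systems with listed cut sets of any size, and all-terminal networks. Unless NP = RP, no minor-closed class of dependency graphs with unbounded treewidth admits such a scheme.

## 1. Introduction

A system can be dependable because its components seldom fail, or because many of them have to be down at once before it stops working. Rare-event simulation handles the first mechanism well. For a fixed Markovian model whose failure rates are powers of a small parameter $\epsilon$, several importance sampling schemes have bounded or vanishing relative error as $\epsilon\downarrow0$.

The Path-ZVA method of Reijsbergen, de Boer, Scheinhardt and Juneja [2018] builds such a scheme automatically. It explores the states that are no harder to reach than system failure, and steers the simulation along the *dominant* paths, those of least order in $\epsilon$. Its authors identify high redundancy as its weak point, for two reasons. The explored set becomes too large, as it does for their heterogeneous $k$-out-of-$n$ and network examples. In addition, paths of higher order can together outweigh the dominant ones.

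The second effect appears even for independent components with failure rate $\epsilon$ and repair rate 1. Condition the stationary process on all $n$ components being down. Each one has then, independently, had a repair during the last time unit with probability of order $\epsilon$. Histories without such repairs carry a fraction $e^{-\Theta(\epsilon n)}$ of the probability. Independent components can of course be analysed one at a time. With failure propagation, load sharing or shared repair capacity, there is in general no product form to fall back on.

In this paper we show that failure histories are nevertheless simple *locally*. Whatever rare state we condition on, the joint history of any set of components has a density, relative to plain Poisson noise, that is at most exponential in the size of that set. A modest pool of samples for each block of components therefore contains the pieces of a typical failure history. We let dynamic programming assemble the pieces. The resulting method is:

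1. *General in the failure set.* The estimator is unbiased, and one variance bound holds for all failure sets and all dependency graphs of bounded degree (Theorem 1).
2. *Efficient at any redundancy.* With small failure rates and bounded treewidth, it approximates the unavailability of threshold systems and networks in polynomial time (Theorems 2 and 3). For threshold systems it also gives the mean time to failure and the probability of failure in a regeneration cycle, provided the latter is below an inverse polynomial.
3. *Automated.* It needs no $\epsilon$-orders, importance function or exploration of the state space.

Among minor-closed classes of dependency graphs, bounded treewidth is exactly the condition for polynomial time, unless NP = RP (Corollary 5).

All results assume local interactions of bounded strength, as specified in Section 2.1. The strength need not be small. The assumptions do exclude cold spares, priority repair and a single crew shared by the whole system, all of which Path-ZVA accepts.

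Section 2 gives the model and related work, and Section 3 describes the algorithm. Its performance is analysed in Section 4. Section 5 proves the hardness result, and Section 6 concludes.

## 2. Model & Preliminaries

### 2.1 Model setting

The components $V=\{1,\dots,n\}$, $n\ge2$, are the vertices of a *dependency graph* $G$ of maximum degree at most $\Delta$. Distances are taken in $G$, and $N[B]$ denotes the set $B$ together with its neighbours. Let $\mathcal B$ be the family of non-empty sets contained in some $N[i]$. Each has at most $\Delta+1$ members and diameter at most 2. Each component lies in at most $D=(\Delta+1)2^\Delta$ of them.

The state $x\subseteq V$ of the continuous-time Markov chain $X$ is the set of failed components. There are two kinds of transitions:

- A set $B\in\mathcal B$ disjoint from $x$ fails at rate $\lambda_B(x)$.
- A component $i\in x$ is repaired at rate $\mu_i(x)$.

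In all other cases these rates are zero. Fix $K\ge1$. We use the following assumptions.

**(A1) Locality.** $\lambda_B(x)$ depends only on $x\cap N[B]$, and $\mu_i(x)$ only on $x\cap N[i]$.

**(A2) Bounded interaction.** We have $1\le\mu_i(x)\le K$ for $i\in x$. There are numbers $\lambda_B\in[0,K]$ such that $\lambda_B/K\le\lambda_B(x)\le\lambda_B$ whenever $x\cap B=\emptyset$.

**(A3) High reliability.** All $\lambda_B$ are at most $\epsilon_0$, a positive constant that depends only on $\Delta$ and $K$.

Assumptions (A1) and (A2) hold throughout, and we say when (A3) is used. The $\lambda_B$ may be zero and may have unrelated orders of magnitude, so unbalanced systems are included. So are local load sharing, processor-sharing repair among neighbours, and independent propagation of a failure to working neighbours with probabilities bounded away from 1. Under (A3), the typical number of failed components may still be proportional to $n$.

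The letters $C$ and $c$ denote positive constants that depend only on $\Delta$ and $K$ and may change between occurrences. We lower $\epsilon_0$ finitely many times, starting from $D\epsilon_0\le1$.

Let $q(x)$ be the total rate of leaving $x$. A component affects at most $C$ rates, so

$$|q(x)-q(y)|\le C\,|x\triangle y|,\qquad\text{and under (A3),}\qquad q(x)-q(\emptyset)\ge |x|/2. \tag{1}$$

The state $\emptyset$ is reachable from every state, so there is a unique stationary law $\nu$. For a set $F$ of system failure states, the *unavailability* is $\nu(F)$. We write $\pi$ for the probability that the chain, on leaving $\emptyset$, reaches $F$ before it returns. The *mean time to failure* (MTTF) is the expected time from $\emptyset$ to $F$.

A *threshold system with $r$ groups* has

$$F=\{x:\ |x\cap R_j|\ge k_j\text{ for some }j\le r\},$$

where $k_j\ge1$ and $R_j\subseteq V$. The groups may overlap and need have no relation to $G$. One group gives a $k$-out-of-$n$ system. Taking $k_j=|R_j|$ gives an arbitrary list of cut sets.

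### 2.2 Histories

Start the chain in $\emptyset$ at time $-T$, where $T\ge1$, and let $P_T$ be the law of the *final state* $X_0$.

A *type* is the failure of a set $B$ or the repair of a component $i$. Its *owner* is $\min B$ or $i$, respectively. An *event* is a type together with a time in $[-T,0]$, and it *involves* the components that it changes. A *history* is a finite set of events. It is *valid* if the events involving each component alternate between failure and repair, starting with a failure. We ignore the null set on which times coincide.

Let $d\omega$ be the measure on histories that sums over the number $k$ of events with weight $1/k!$, sums over their types and integrates over their times. For $f\ge0$,

$$\int\sum_{\alpha\subseteq\omega}f(\alpha,\omega\setminus\alpha)\,d\omega=\iint f(\alpha,\kappa)\,d\alpha\,d\kappa. \tag{2}$$

Over the histories built from $m$ given types, $\int z^{|\omega|}d\omega=e^{zmT}$.

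The history of the chain has density $e^{-Tq(\emptyset)}\psi(\omega)$. Here $\psi=0$ on invalid histories, and otherwise

$$\psi(\omega)=\prod_{(\theta,t)\in\omega}\mathrm{rate}_\theta(X_{t-})\cdot\exp\Big(-\int_{-T}^0\big(q(X_t)-q(\emptyset)\big)\,dt\Big).$$

The value $\psi(\omega)$ does not change when $T$ is increased. Put $Z_T(x)=\int\psi(\omega)\mathbf 1\{X_0=x\}\,d\omega=e^{Tq(\emptyset)}P_T(x)$.

A valid history splits into *incidents*. An incident $\gamma$ is the failure of a set $B(\gamma)$ together with the repairs that end the resulting outages. Let $O(\gamma)$ be the set of members whose outage lasts until time 0. The incident is *open* if $O(\gamma)\ne\emptyset$, and *closed* otherwise. It is *in progress* until its last outage ends, and $|\gamma|$ is the sum of the lengths of its outages up to time 0.

The sets $O(\gamma)$ partition the final state, and deleting incidents preserves validity. Events and incidents have the same time coordinates, so (2) also holds for sets of incidents.

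Suppose that no incident of $\omega$ is in progress at the same time as an incident of $\omega'$ within distance 4 of it. Every rate depends on a set of diameter at most 4, so at any time it is affected by at most one of the two histories. Hence

$$\psi(\omega\cup\omega')=\psi(\omega)\,\psi(\omega'). \tag{3}$$

### 2.3 Related work

Shahabuddin [1994] proved bounded relative error for balanced failure biasing. Carrasco [2006], L'Ecuyer and Tuffin [2011] and Reijsbergen et al. [2018] use failure distances or dominant paths to do better. These analyses keep the system fixed as $\epsilon\downarrow0$. The balanced likelihood ratio method of Alexopoulos and Shultes [2001] is aimed at redundant systems too, but we know of no polynomial bound for it.

Polynomial bounds are known for *static* systems with *independent* components. Karp and Luby [1983] treat lists of cut sets and Karger [1999] treats networks, and we borrow a reduction from each. Recent results cover hypergraph unreliability [Zheng 2026] and two-terminal reliability [Feng et al. 2026].

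Without simultaneous failures, our model is a continuous-time Bayesian network [Nodelman et al. 2002]. Inference in such networks is NP-hard in general [Sturlaugson and Sheppard 2014]. Even on a tree, the law at a fixed time need not factorise along the graph. Conditioned dynamics on graphs have been approached by passing compressed messages about trajectories [Crotti and Braunstein 2023] and by Markov chain Monte Carlo [Sun et al. 2026]. We are not aware of polynomial relative-error guarantees for these methods.

Averaging over all recombinations of independent samples is a known device. It appears in embedded hidden Markov models [Neal 2003], tensor Monte Carlo [Aitchison 2019] and product-form estimators [Kuntz et al. 2022]. The second-moment expansion in Theorem 1 is the usual one for such averages. Our contribution there is Lemma 2, which bounds every term of the expansion uniformly in the rare event.

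Theorem 2 uses the cluster exchange of van den Berg [1993] and a summation in the style of Kotecký and Preiss [1986]. Maes and Netočný [2002] developed space-time expansions for weakly coupled dynamics. Here the coupling is not weak, and the conditioned process may have every component down, so a further argument is needed.

## 3. The Recombination Algorithm

### 3.1 The estimator

Under the simulation measure $\mathbb Q$, each type occurs according to an independent Poisson process of rate $K$. Let $L(\omega)$ be the likelihood ratio of the true law with respect to $\mathbb Q$.

Partition $V$ into blocks $V_1,\dots,V_m$ of size at most $b$. For each block $l$, draw $M$ independent $\mathbb Q$-samples $\xi_l^1,\dots,\xi_l^M$ of the events owned by its members. Every $\mathbf k\in\{1,\dots,M\}^m$ defines a history $\omega^{\mathbf k}=\bigcup_l\xi_l^{k_l}$. The *recombined estimator* is

$$W=\frac1{M^m}\sum_{\mathbf k}L(\omega^{\mathbf k})\,\mathbf 1\{X_0(\omega^{\mathbf k})\in F\}. \tag{4}$$

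If $W>0$, we also choose $\mathbf k$ with probability proportional to its term, and let $\hat X$ be the final state of $\omega^{\mathbf k}$. Each $\omega^{\mathbf k}$ has law $\mathbb Q$, so for every function $g$,

$$\mathbb E[W g(\hat X)]=\sum_{x\in F}P_T(x)g(x). \tag{5}$$

### 3.2 Evaluating the sum

In an arbitrary history, regard a component as down when its latest event is a failure. Then $L=\prod_iL_i$, where $L_i$ is the indicator that the events involving $i$ alternate correctly, multiplied by

$$\prod_{\theta\text{ owned by }i}\Bigg[\exp\Big(\int_{-T}^0\big(K-\mathrm{rate}_\theta(X_t)\big)dt\Big)\prod_{t:(\theta,t)\in\omega}\frac{\mathrm{rate}_\theta(X_{t-})}{K}\Bigg].$$

These rates depend on components within distance 3 of $i$. Therefore $L_i$ and the final state of $i$ depend only on events owned within distance 5 of $i$. Those owners form a clique in the graph $G^{10}$, which joins vertices at distance at most 10.

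A *tree-partition* of a graph places blocks of vertices on the nodes of a tree, so that every edge lies within a block or between adjacent blocks. A graph of treewidth $k\ge1$ and maximum degree $d\ge1$ has a tree-partition with blocks of size $O(kd)$ [Ding and Oporowski 1995; Wood 2009]. The construction takes polynomial time given a tree decomposition, and a decomposition of width at most $2k+1$ can be found in time $2^{O(k)}n$ [Korhonen 2021].

Let $G$ have treewidth at most $w$, where $w\ge1$. Enlarging each bag to its distance-10 neighbourhood shows that $G^{10}$ has treewidth at most $Cw$. We take our blocks from a tree-partition of $G^{10}$, so that $b\le Cw$. A clique meets at most two blocks, and these are adjacent. Thus $L(\omega^{\mathbf k})$ is a product of factors on the nodes and edges of a tree.

Call $F$ *basic* if $F=\{x:k\le|x\cap R|\le k'\}$ for some $R\subseteq V$ and integers $k,k'$.

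**Algorithm 1** (for a basic set $F$).

1. Construct the blocks and draw $M$ samples for each.
2. Tabulate each $L_i$ as a function of its one or two indices. If $i\in R$ and $i$ ends down, multiply the entry by an indeterminate $z$.
3. Sum out the indices from the leaves to the root. This gives a polynomial in $z$ of degree at most $n$. Add its coefficients of degrees $k,\dots,k'$ and divide by $M^m$ to obtain $W$.
4. Using the stored partial sums, sample the degrees and indices from the root to the leaves to obtain $\hat X$.

Once the blocks are known, the expected number of operations is $(nT)^{O(1)}M^2$.

### 3.3 Unions and precision

A threshold system is a union of basic sets $F_1,\dots,F_r$. Following Karp and Luby, let $N(x)$ count those that contain $x$. Run Algorithm 1 independently for each, and put

$$Y(g)=\sum_{j:\,W_j>0}W_j\,g(\hat X_j)/N(\hat X_j). \tag{6}$$

By (5), $\mathbb EY(g)=\sum_{x\in F}P_T(x)g(x)$.

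We count arithmetic operations, exponentials, logarithms and uniform random draws at unit cost. All terms in (4) are non-negative, and they depend on the event times only through their order and a Lipschitz exponent. For rational rates, polynomial precision therefore suffices, and the polynomial-time claims below also hold on a Turing machine.

## 4. Performance of the Estimator

We first establish Lemmas 1–5 and then prove the three main theorems. The first lemma says that deleted open incidents can be put back in the last time unit, using the same failure types and otherwise only repairs.

**Lemma 1.** *Let $\sigma$ be a valid history. For $l=1,\dots,a$, let $\emptyset\ne O_l\subseteq B_l\in\mathcal B$, where the $O_l$ are disjoint from each other and from $X_0(\sigma)$. Suppose that each member of $\bigcup B_l$ is involved in at most $h$ events of $\sigma$. Then there are $\kappa\subseteq\sigma$ and a family $\mathcal J$ of histories, of measure at least $(C(h+1))^{-Ca}$, such that:*

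1. *$\sigma\setminus\kappa$ consists of repairs of members of $\bigcup O_l$;*
2. *each $\beta\in\mathcal J$ lies in $[-1,0]$ and consists of one failure of each $B_l$ and at most $Ca$ repairs of members of $\bigcup B_l$;*
3. *each $\kappa\cup\beta$ is valid and has final state $X_0(\sigma)\cup\bigcup O_l$.*

*Proof.* If $B_{l'}$ meets $B_l$, then $O_{l'}$ lies within distance 2 of $B_l$. The sets $O_{l'}$ are disjoint and non-empty, so $B_l$ meets at most $C$ of the other sets.

Divide $[-1,0]$ into $\lceil C(h+1)\rceil$ equal slots. Greedily give each $l$ a slot containing no event of $\sigma$ that involves $B_l$, with different slots for intersecting sets. In the slot of $l$, insert:

- in the first third, a repair of each member of $B_l$ that is down;
- in the second third, a failure of $B_l$;
- in the last third, a repair of each member that was up when the slot began.

The result is valid, and its final state is still $X_0(\sigma)$.

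For each $j\in\bigcup O_l$, the last event involving $j$ is now a repair. Delete it. The history stays valid and acquires the required final state. Which events are deleted does not depend on the times chosen within the thirds.

Let $\kappa$ be what remains of $\sigma$, and $\beta$ what remains of the inserted events. Each of the at most $Ca$ times in $\beta$ ranges freely over a third of a slot, and different choices give different sets $\beta$. This gives the bound on the measure. ∎

For $A\subseteq V$, let $\omega_A$ be the set of events of $\omega$ owned by members of $A$.

**Lemma 2.** *Let $P_T(F)>0$ and $A\subseteq V$. Given $X_0\in F$, the law of $\omega_A$ has density at most $e^{CT|A|}$ with respect to its law under $\mathbb Q$.*

*Proof.* By mixing over final states, we may take $F=\{x\}$. We may also assume $A\ne\emptyset$. Under $\mathbb Q$, the density of $\omega_A$ at $\xi$ is at least $e^{-CT|A|}K^{|\xi|}$. It therefore suffices to show that

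$$\int\psi(\xi\cup\omega')\,\mathbf 1\{X_0=x\}\,d\omega'\le e^{CT|A|}K^{|\xi|}Z_T(x), \tag{7}$$

where $\omega'$ ranges over histories with no event owned by $A$. Put $\Theta=\tau T$, with a constant $\tau\ge1$ to be chosen at the end. Until then, $C$ does not depend on $\tau$.

*Choosing a region.* Fix $\omega=\xi\cup\omega'$ with $\psi(\omega)>0$ and final state $x$. Call a component *busy* if it is repaired more than $\Theta$ times. Starting from $S=A$, keep adding busy components that lie within distance 3 of $S$, until none is left. Let $U$ be the set of components within distance 2 of $S$.

*Rewriting the region.* Delete every incident $\gamma$ with $B(\gamma)\cap S\ne\emptyset$, and call the result $\sigma$. This deletes all of $\xi$. In $\sigma$, every component within distance 3 of $S$ is involved in at most $2\Theta+1$ events.

Apply Lemma 1 to $\sigma$ and the pairs $(B(\gamma),O(\gamma))$ of the deleted open incidents, of which there are at most $|U|\le C|S|$. We obtain $\kappa$ and a family $\mathcal J$ of measure at least $e^{-C\Theta|S|}$. Put $\alpha=\omega'\setminus\kappa$. Then

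$$\alpha\text{ involves only components of }U,\qquad |\alpha|\ge\Theta\,|S\setminus A|. \tag{8}$$

The inequality holds because $\alpha$ contains all repairs of the busy components in $S\setminus A$.

For $\beta\in\mathcal J$, the trajectories of $\omega$ and $\kappa\cup\beta$ agree outside $U$. We compare their weights factor by factor.

- By (1), the exponential factors differ by a factor of at most $e^{CT|S|}$.
- At most $C\Theta|S|$ events of $\kappa$ have a rate that depends on $U$. Each of these rates changes by a factor of at most $K$.
- The failure of each deleted open incident is matched with a failure of the same set in $\beta$. Their rates differ by a factor of at most $K$.
- All other events of $\xi\cup\alpha$ have rate at most $K$, and all other events of $\beta$ have rate at least 1.

Thus $\psi(\omega)\le e^{C\Theta|S|}K^{|\xi|+|\alpha|}\psi(\kappa\cup\beta)$. The small failure rates have cancelled. Averaging over $\mathcal J$ gives

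$$\psi(\omega)\le e^{C\Theta|S|}K^{|\xi|+|\alpha|}H_S(\kappa).$$

Here $H_S(\kappa)$ is the integral of $\psi(\kappa\cup\beta)$ over all $\beta$ that involve only $U$, and for which $\kappa\cup\beta$ has final state $x$ and at most $C\Theta|S|$ events involving $U$. A given history can be split into such $\kappa$ and $\beta$ in at most $2^{C\Theta|S|}$ ways. So (2) gives

$$\int H_S(\kappa)\,d\kappa\le2^{C\Theta|S|}Z_T(x).$$

*Summing.* The integral over the histories $\alpha$ that satisfy (8) obeys

$$\int K^{|\alpha|}d\alpha\le\tau^{-\Theta|S\setminus A|}\int(K\tau)^{|\alpha|}d\alpha\le\tau^{-\Theta|S\setminus A|}e^{C\Theta|S|}.$$

There are at most $C^s$ possible sets $S$ of size $s$, since exploring $S$ from $A$ takes at most $Cs$ binary decisions. Using (2) once more, the left side of (7) is at most

$$K^{|\xi|}Z_T(x)\,e^{C'\Theta|A|}\sum_{j\ge0}\big(e^{C'}/\tau\big)^{\Theta j},$$

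with $C'$ independent of $\tau$. Taking $\tau=2e^{C'}$ proves (7). ∎

Lemma 2 deteriorates exponentially with the horizon, so we need to show that a logarithmic horizon is enough. For this we consider two histories at once.

The *span* of an incident is the interval during which it is in progress, extended one time unit into the past. Its length is at most $1+|\gamma|$. Two incidents, from either history, are *adjacent* (written $\gamma\sim\gamma'$) if their spans meet and their sets are within distance 4. A *cluster* is a connected component of this adjacency graph. For a cluster $\eta$, let $a(\eta)$ be its number of open incidents, and put

$$\ell(\eta)=\sum_{\gamma\in\eta}(1+|\gamma|).$$

Call $\eta$ *recent* if one of its spans meets $[-1,0]$.

**Lemma 3.** *Assume (A3). There is a constant $C_1\ge2$ with the following property. Take two independent histories with horizons at least 1, each conditioned on its final state. For $z\ge0$, the probability that some recent cluster has $\ell>C_1a+z$ is at most $Cne^{-z/8}$.*

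*Proof.* Regard incidents as marked by the history they belong to. By (2), the expected sum of a function $f$ over the clusters is $\int f(\eta)\chi(\eta)\,d\eta$, taken over connected sets $\eta$. By (3), $\chi(\eta)$ is the product, over the two histories, of

$$\frac{\psi(\eta')}{Z}\int\psi(\sigma)\,d\sigma.$$

Here $\eta'$ is the part of $\eta$ in that history and $Z$ is the history's normalising constant. The integral is over $\sigma$ that are not adjacent to $\eta$ and for which $\sigma\cup\eta'$ has the prescribed final state.

Apply Lemma 1 to the empty history and the open incidents of $\eta'$. By (1) and (A2),

$$\int_{\mathcal J}\psi(\beta)\,d\beta\ge\prod_{\gamma\in\eta'\text{ open}}c\lambda_{B(\gamma)}.$$

The span of an open incident contains $[-1,0]$, so (3) applies to $\sigma$ and $\beta$. Their union has the prescribed final state, and for fixed $\eta$ it determines both $\sigma$ and $\beta$. Hence $Z\ge\int\psi(\sigma)d\sigma\cdot\int_{\mathcal J}\psi(\beta)d\beta$.

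On the other hand, (1) gives $\psi(\eta')\le\prod_{\gamma\in\eta'}C\lambda_{B(\gamma)}e^{-|\gamma|/2}$. Therefore

$$\chi(\eta)\le\prod_{\gamma\text{ open}}Ce^{-|\gamma|/2}\prod_{\gamma\text{ closed}}C\epsilon_0e^{-|\gamma|/2}.$$

It follows that

$$\chi(\eta)\,e^{(\ell(\eta)-C_1a(\eta))/8}\le\prod_{\gamma\in\eta}y(\gamma),\qquad y(\gamma)=\zeta e^{-3|\gamma|/8},$$

where $\zeta=C\max(\epsilon_0,e^{-C_1/8})$ can be made as small as we wish.

Put $v(\gamma)=(1+|\gamma|)/8$. An incident $\gamma'$ adjacent to $\gamma$ has at most $C$ possible pairs $(B,O)$. If it is closed, then given its outage lengths its starting time lies in an interval of length at most $|\gamma|+|\gamma'|+2$. If it is open, its starting time is determined by the length of an open outage. So for small $\zeta$,

$$\int_{\gamma'\sim\gamma}y(\gamma')e^{v(\gamma')}d\gamma'\le C\zeta(1+|\gamma|)\le v(\gamma). \tag{9}$$

Let $\Psi_k(\gamma)$ be the integral of $\prod_{\gamma'\in\eta}y(\gamma')$ over the sets $\eta$ whose members are all within $k$ adjacency steps of $\gamma$ in $\eta\cup\{\gamma\}$. Then $\Psi_0=1$. Splitting a breadth-first tree at its root gives

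$$\Psi_{k+1}(\gamma)\le\exp\int_{\gamma'\sim\gamma}y(\gamma')\Psi_k(\gamma')\,d\gamma'.$$

By (9) and induction, $\Psi_k\le e^v$ for all $k$.

Root each recent cluster at an incident whose span meets $[-1,0]$. As in (9), the integral of $ye^v$ over such incidents is at most $Cn$. Hence the expected sum of $e^{(\ell-C_1a)/8}$ over recent clusters is at most $Cn$, and Markov's inequality completes the proof. ∎

The next two lemmas use the usual construction of the chain from clocks. The failure of $B$ has a Poisson clock of rate $\lambda_B$, and each repair has one of rate $K$. Every ring carries a uniform mark in $[0,1]$. The transition occurs if the mark is at most its current rate divided by the clock rate. A ring with mark at most $1/K$ is *sure*: its transition occurs whenever it is possible.

**Lemma 4.** *Under (A3), the laws of the chain after time $t$ from any two initial states are within total variation distance $Cne^{-ct}$.*

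*Proof.* Drive both copies from time 0 with the same clocks. For a constant $h$ and $k\ge1$, call the cell $(j,k)$ *clear* if $j$ has a sure repair ring in $((k-1)h,kh)$ and no failure clock involving $j$ rings in $((k-1)h,(k+1)h)$. In that case $j$ is up in both copies during $[kh,(k+1)h)$.

A cell fails to be clear with probability at most $p=e^{-h}+2hD\epsilon_0$. Each cell shares randomness with at most $C$ others.

A new disagreement can arise only within distance 3 of an existing one. Tracing back a disagreement at time $t$ therefore gives a self-avoiding path of $\lfloor t/h\rfloor$ cells that are not clear. The path starts at one of $n$ cells and lies in a graph of bounded degree. A fixed fraction of its cells are mutually independent, so the probability that such a path exists is at most $n(Cp^c)^{\lfloor t/h\rfloor}$. Choose $h$ large and then $\epsilon_0$ small. ∎

**Lemma 5.** *Let $f(R)=\nu\{x:x\supseteq R\}$ and $p_i=\max_{B\ni i}\lambda_B$. For $R\ne\emptyset$,*

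$$\prod_{i\in R}(cp_i)\le f(R)\le D\max_{B\cap R\ne\emptyset}\lambda_Bf(R\setminus B).$$

*Proof.* The stationary flow out of $\{x\supseteq R\}$ is at least $|R|f(R)$. The flow in is at most $\sum_{B\cap R\neq\emptyset}\lambda_Bf(R\setminus B)$, a sum of at most $D|R|$ terms. This gives the upper bound.

For the lower bound, choose $B_i\ni i$ attaining $p_i$, and let $S=\bigcup_{i\in R}B_i$. Apply Lemma 1 to the empty history and the pairs $(B_i,\{i\})$. Require that during $[-2,-1]$ every member of $S$ has a sure repair ring and no failure clock involving $S$ rings. Require also that during $[-1,0]$ the rings involving $S$ are all sure and form a member of $\mathcal J$. This has probability at least $\prod_{i\in R}(cp_i)$, and it forces $X_0\supseteq R$ from any state at time $-2$. ∎

**Theorem 1.** *Assume (A1) and (A2). For every horizon $T\ge1$, every set $F$ and every partition into blocks of size at most $b$, the estimator (4) satisfies*

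$$\mathbb EW=P_T(F),\qquad\mathbb EW^2\le\Big(1+\frac{e^{CTb}}M\Big)^nP_T(F)^2.$$

*In particular, $M\ge ne^{CTb}$ gives $\mathbb EW^2\le e\,P_T(F)^2$.*

*Proof.* Unbiasedness is (5). We may assume $P_T(F)>0$, since otherwise $W=0$ almost surely. Write $\phi=L\,\mathbf 1\{X_0\in F\}$.

Suppose that $\mathbf k$ and $\mathbf k'$ agree on exactly $I$ blocks, and let $A$ be the union of these blocks. The two histories share the events owned by $A$ and are otherwise independent. Hence

$$\mathbb E\big[\phi(\omega^{\mathbf k})\phi(\omega^{\mathbf k'})\big]=\mathbb E_{\mathbb Q}\big[\mathbb E_{\mathbb Q}(\phi\mid\omega_A)^2\big].$$

The inner conditional expectation is $P_T(F)$ times the density in Lemma 2, and its mean is $P_T(F)$. So the right side is at most $e^{CTbI}P_T(F)^2$. For independent uniform $\mathbf k$ and $\mathbf k'$, the number $I$ is binomial with parameters $m\le n$ and $1/M$. Averaging gives the claim. ∎

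**Theorem 2.** *Assume (A1)–(A3), and let $0<\delta\le1$. If $T\ge C\log(n/\delta)$, then*

$$(1-\delta)\nu(x)\le P_T(x)\le(1+\delta)\nu(x)\qquad\text{for every state }x.$$

*Proof.* Both probabilities vanish if $x$ is unreachable from $\emptyset$, so assume it is reachable. Let $T'>T$. Take two independent histories with horizons $T'$ and $T$, in either order, and condition the first to end in $x$. Call a cluster *old* if it has an incident that starts before $-T$. Call the pair *bad* if some old cluster contains an open incident.

*Bad pairs are unlikely.* For an integer $0\le t\le T/2$, cut both histories at time $-t$. That is, discard later events and treat $-t$ as the final time. Given the two states at $-t$, the Markov property shows that Lemma 3 applies to the cut histories. Except on an event of probability at most $CnTe^{-T/32}\le\delta/2$, every recent cluster at every such cut therefore satisfies

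$$\ell\le C_1a+T/4. \tag{10}$$

Suppose that (10) holds at all these cuts and that the pair is bad. Choose an incident $\gamma^*$ that starts before $-T$ and is connected to an open incident. Let $\eta_t$ be its cluster at cut $t$, with parameters $\ell_t$ and $a_t$. Cutting does not affect adjacency between incidents that start before the cut. So the clusters $\eta_t$ shrink as $t$ increases.

Follow a path from $\gamma^*$ to the open incident. If all its incidents start before $-t$, the span of the last one contains $-t-1$. Otherwise, consider the first one that starts after $-t$. The span of its predecessor contains $-t-1$. In both cases $\eta_t$ is recent at cut $t$, and its spans cover $[-T-1,-t-1]$. Thus

$$\ell_t\ge T-t\ge T/2.$$

When the cut moves from $-t$ to $-t-1$, each incident of $\eta_t$ that is open at $-t$ is either removed from the cluster or shortened by at least 1. So $\ell_{t+1}\le\ell_t-a_t$, and (10) gives

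$$\ell_{t+1}-T/4\le(1-1/C_1)(\ell_t-T/4).$$

Since $a_0\le2n$, we obtain $T/4\le2C_1n(1-1/C_1)^{\lfloor T/2\rfloor}$. This is false for $T\ge C\log n$. Hence the pair is bad with probability at most $\delta/2$.

*Exchanging the past.* For a pair that is not bad, move every incident of every old cluster to the other history. This leaves the union, the clusters and both final states unchanged. It is an involution that maps pairs with horizons $(T',T)$ to pairs with horizons $(T,T')$. It preserves $d\omega\,d\omega'$ by (2), and it preserves $\psi(\omega)\psi(\omega')$ by (3). Therefore

$$P_{T'}(x)(1-\delta_1)=P_T(x)(1-\delta_2),$$

where $\delta_1,\delta_2\le\delta/2$ are the probabilities of a bad pair in the two orders. Let $T'\to\infty$. ∎

**Theorem 3.** *Assume (A1)–(A3), let $G$ have treewidth at most $w$, where $w\ge1$, and let $0<\delta<1/2$. Each of the following can be estimated to relative error $\delta$ with probability at least $3/4$:*

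*(a) the unavailability of a threshold system with $r$ groups;*

*(b) $\pi$ and the MTTF of such a system, provided that $0<\pi\le c\delta^2/n^3$;*

*(c) the unavailability when the components are the links of an arbitrary connected undirected network, and $F$ is the event that the working links do not connect all nodes.*

*The expected number of operations is at most $r^3(n/\delta)^{Cw}$ in (a) and (b), and at most $(n/\delta)^{Cw}$ in (c). These bounds do not depend on the failure rates or the redundancy.*

In (c), only the dependency graph is restricted. The network itself may have any treewidth.

*Proof.* It suffices to obtain relative error $O(\delta)$.

(a) Choose $T$ as in Theorem 2, the blocks as in Section 3.2, and $M=\lceil ne^{CTb}\rceil\le(n/\delta)^{Cw}$. For $g\ge0$, Theorems 1 and 2 show that the estimator (6) satisfies

$$\mathbb EY(g)=(1\pm\delta)\sum_{x\in F}\nu(x)g(x),\qquad\operatorname{Var}Y(g)\le Cr\,\nu(F)^2\max g^2. \tag{11}$$

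Take $g=1$, average $O(r/\delta^2)$ independent copies, and apply Chebyshev's inequality.

(b) Cycles that visit $F$ occur at the long-run rate $\varphi=\nu(\emptyset)q(\emptyset)\pi$. Each has exactly one last departure from $F$, so

$$\varphi=\sum_{x\in F}\nu(x)q(x)\rho(x).$$

Here $\rho(x)$ is the probability that, after one jump from $x$, the chain reaches $\emptyset$ before $F$.

Let $s=C\log(n/\delta)$. Let $\rho_s(x)$ be the probability that, after that jump, the chain avoids $F$ until it reaches $\emptyset$ or time $s$ has elapsed. Then $0\le\rho_s-\rho\le\vartheta$, where $\vartheta$ is the maximum, over initial states, of the probability of visiting $F$ at a time $t\ge s$ before first reaching $\emptyset$.

That event implies that, from time $s$ on, $F$ is reached before $\emptyset$. For the chain started in $\emptyset$, this requires that a cycle begun by time $s$ visits $F$. The expected number of cycles begun by then is at most $q(\emptyset)s\le ns$. So Lemma 4 gives

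$$\vartheta\le Cne^{-cs}+ns\pi.$$

Since $s^2\le Cn/\delta$, the choice of $s$ and the bound on $\pi$ give $ns\vartheta\le\delta$. In particular $\vartheta\le1/2$.

Let $u$ be the maximum, over initial states, of the expected time spent in $F$ before reaching $\emptyset$. The strong Markov property gives $u\le s+\vartheta u$. Hence $\nu(F)\le u\varphi\le2s\varphi$. As $q\le Cn$, replacing $\rho$ by $\rho_s$ changes $\varphi$ by at most $Cn\vartheta\,\nu(F)\le C\delta\varphi$.

Now use (6) with $g(x)$ equal to $q(x)$ times the indicator of the event defining $\rho_s(x)$, obtained from a fresh ordinary simulation. The bounds (11) hold for this randomised $g$ too, and give a variance of at most $Crn^2s^2\varphi^2$. So $O(rn^2s^2/\delta^2)$ copies suffice to estimate $\varphi$. The set $\{\emptyset\}$ is basic, so we can also estimate $\nu(\emptyset)$, and with it $\pi$.

The ends of the cycles that visit $F$ form a renewal process. Thus $1/\varphi$ equals the MTTF plus the expected time from the first failure state back to $\emptyset$. The clock construction gives $\nu(\emptyset)\ge e^{-Cn}$. By Lemma 4, the chain is therefore in $\emptyset$ at time $Cn$ with probability at least $\nu(\emptyset)/2$, from any start. So the expected return time is at most $Cn/\nu(\emptyset)$. This is a fraction at most $Cn^2\pi\le\delta$ of $1/\varphi$, and so $1/\varphi$ approximates the MTTF.

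(c) We adapt Karger's reduction. Contract the links with $p_i=0$, which never fail. If a single node remains, the answer is 0. Give every other link the weight $\lceil\log(1/p_i)\rceil$, and let $\|R\|$ be the total weight of a set $R$.

We have $\lambda_B\le\prod_{i\in B\cap R}p_i^{1/(\Delta+1)}$. For small $\epsilon_0$, iterating Lemma 5 therefore gives

$$e^{-2\|R\|}\le f(R)\le e^{-a\|R\|},\qquad a=1/(2\Delta+2).$$

Let the network have $N\le n+1$ nodes and minimum cut weight $u$. Then $\nu(F)\ge e^{-2u}$. If $u\le(8/a)\log(N/\delta)$, this is at least $(\delta/n)^C$, and standard Monte Carlo over the horizon of Theorem 2 suffices.

Otherwise $N^2\le e^{au/4}$. For an integer $j\ge1$ there are at most $N^{2j}$ cuts of weight at most $ju$. For fixed $j$ they can be listed in polynomial time with high probability [Karger and Stein 1996]. For $j\ge4$, the cuts with weight in $((j-1)u,ju]$ therefore have total probability at most

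$$e^{aju/4-a(j-1)u}\le e^{-aju/2}.$$

The sum over $j>6/a$ is at most $e^{-3u}\le\delta\nu(F)$. The remaining cuts number at most $n^C$, and we apply (a) to them. ∎

## 5. Is Bounded Treewidth Needed?

Theorems 1 and 2 hold on every graph of bounded degree. Treewidth enters only when the sum (4) is evaluated. We now show that no algorithm can avoid some restriction of this kind.

**Theorem 4.** *Let $\Delta\ge3$ and $K\ge1$. It is NP-hard to approximate within a factor 2 the unavailability of a system with rational rates satisfying (A1)–(A3), even if $G$ is planar and $F=\{V\}$.*

*Proof.* Computing the size $d$ of a smallest dominating set is NP-hard for planar graphs of maximum degree 3 [Garey and Johnson 1979]. Given such a graph, let all repair rates be 1. Let every $B\in\mathcal B$ whose members are all up fail at rate

$$\epsilon=\min\{\epsilon_0,\,(2nD)^{-n}/100\},$$

where we take $\epsilon_0$ rational.

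Covering $V$ takes at least $d$ members of $\mathcal B$. Iterating Lemma 5 therefore gives $\nu(F)\le(D\epsilon)^d$. The same lemma gives $\nu(\emptyset)\ge1-nD\epsilon\ge1/2$.

A smallest dominating set yields a partition of $V$ into $d$ members of $\mathcal B$. Let them fail in turn. Since $q\le2n$, the balance equations give $\nu(x\cup B)\ge\nu(x)\epsilon/(2n)$ at each step. Thus

$$\tfrac12\big(\epsilon/(2n)\big)^d\le\nu(F)\le(D\epsilon)^d.$$

For different values of $d$, these intervals are separated by a factor greater than 4. So a factor-2 approximation determines $d$. ∎

**Corollary 5.** *Assume NP $\ne$ RP, and fix $\Delta\ge3$ and $K\ge1$. Consider the threshold systems with rational rates that satisfy (A1)–(A3) and whose dependency graphs lie in a minor-closed class $\mathcal G$. Their unavailability has a fully polynomial randomised approximation scheme if and only if $\mathcal G$ has bounded treewidth.*

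*Proof.* Sufficiency is Theorem 3(a). A minor-closed class of unbounded treewidth contains every planar graph [Robertson and Seymour 1986]. By Theorem 4, a scheme for it would give NP $\subseteq$ BPP, and hence NP = RP. ∎

## 6. Conclusions

For highly reliable systems with local interactions of bounded strength, high redundancy is not in itself an obstacle to efficient simulation. Polynomially many samples of small blocks carry enough information to estimate the steady-state probability of any failure set. What can be hard is combining them. For threshold systems over minor-closed classes of dependency graphs, treewidth determines when the estimate can be computed in polynomial time.

Our results are complexity bounds, and we have not run experiments. The exponent in Theorem 3 grows with $\Delta$ and $K$, and the constants obtained from the proofs are far from practical. The estimator remains unbiased for any $M$ and any independent block distributions that cover the true law, so tuning these is a natural next step. It is open whether the guarantees extend to priority repair, cold spares or a repair crew shared by the whole system.
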